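# The sample complexity of identifying stability regions of SGD

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constant learning rate can be tuned from data only if the data reveal where stochastic gradient descent (SGD) starts to explode. We determine how many observations this takes. The target is the exact edge of stability, the learning rate at which the $p$-th moment Lyapunov exponent changes sign, for $p>1$. For quadratic losses in dimension $d$ with bounded condition number, the minimax sample size for a small error $\varepsilon$ is $d^{\alpha(p)+o(1)}\varepsilon^{-2}$. The exponent $\alpha(p)$ measures the failure of the Cauchy–Schwarz inequality for the kernel $|\langle x,y\rangle|^p$. It vanishes exactly when $p$ is an even integer, equals $1-p/2$ for $p\le2$, and equals $1/4$ for $p=3$. Thus order $\log d$ observations locate the second- and fourth-moment edges, whereas the third-moment edge, which lies between them, needs about $d^{1/4}$. A polynomial cost remains even if the edge is wanted only up to a constant factor. For smooth strongly convex losses that are not quadratic, no sample size suffices uniformly, already in dimension two.

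## 1 Introduction

SGD forgets its initial point geometrically in $p$-th moment when the constant learning rate is below an explicit bound [11]. The exact criterion is the sign of a moment Lyapunov exponent, which also governs the tails of the stationary law [5, 8, 9]. This exponent depends on the unknown data distribution. Goldreich, Bonnerjee, Lei, Li and Wu [7] therefore posed the choice of learning rate as an estimation problem. For fixed lag $\ell$ and fixed dimension, they estimate the learning rate at which $\ell$ steps of SGD stop contracting, with error $O_{\mathbb P}(\log n/\sqrt n)$. They also define the oracle edge of stability $\gamma_\infty(p)$, which corresponds to $\ell\to\infty$.

Contraction at a fixed lag is only a sufficient condition for stability, and the dimension is rarely small. One therefore wants to know whether $\gamma_\infty(p)$ itself can be learned, and how the cost grows with $d$. We answer both questions.

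### 1.1 Main Contributions

**Minimax rate for the edge of stability.** Let $\mathcal R_p$ be the minimax error for estimating $\gamma_\infty(p)$ from $n$ quadratic losses with condition number at most a fixed $\kappa>1$.

**Theorem 1.1** (Theorems 4.2 and 4.4, informal). *For every $p>1$ and every $\beta<\alpha(p)$,*
$$\min\Big\{1,\sqrt{d^{\beta}/n}\Big\}\ \lesssim\ \mathcal R_p\ \lesssim\ (\log 2d)^{1+\max\{p,2\}}\sqrt{d^{\alpha(p)}/n}.$$

No irreducibility, invertibility, density or spectral gap is assumed.

**A dichotomy in the moment index.** We show that $\alpha(p)=0$ if and only if $p$ is an even integer. In that case the rate is exactly $\sqrt{\log(2d)/n}$. The dependence of the sample size on $d$ is as follows.

| $p$ | $1<p<2$ | $2,4,6,\dots$ | $3$ | any other $p>2$ |
|---|---|---|---|---|
| samples | $d^{1-p/2+o(1)}$ | $\log d$ | $d^{1/4+o(1)}$ | $d^{\alpha(p)+o(1)}$, $0<\alpha(p)\le\frac14$ |

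Here $o(1)\to0$ as $d\to\infty$ and the target error tends to zero. When $p$ is not even, a bounded observation of probability $d^{-\beta}$ can move the edge by a constant. A sample of size much less than $d^\beta$ is unlikely to contain it.

**Non-quadratic losses.** The restriction to quadratic losses cannot be dropped.

**Theorem 1.2** (Theorem 5.1, informal). *For uniformly smooth and strongly convex losses on $\mathbb R^2$, the stability region can be disconnected, and $\gamma_\infty(p)$ has no uniformly consistent estimator.*

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector, the operator norm of a matrix and the total mass of a measure. The $L^p$ norm of a random variable is $\|\cdot\|_p$. Throughout, $p>1$ and $q:=\max\{p,2\}$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, never depend on $n$ or $d$.

## 2 Edge of stability at infinite lag: preliminaries

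Let $\xi_1,\xi_2,\dots$ be i.i.d. and let $F^\gamma_\xi(\theta)=\theta-\gamma\nabla g(\theta,\xi)$. The maximal expansion parameter of [7], in derivative form and on the domain $\mathbb R^d$, is
$$L_p^\ell(\gamma):=\sup_{\theta}\sup_{|u|=1}\mathbb E\big|\nabla_\theta(F^\gamma_{\xi_\ell}\circ\dots\circ F^\gamma_{\xi_1})(\theta)u\big|^p .$$
It is submultiplicative in $\ell$, so we may define
$$\rho(\gamma):=\lim_{\ell\to\infty}L_p^\ell(\gamma)^{1/\ell},\qquad \gamma_\infty=\gamma_\infty(p):=\inf\{\gamma>0:\rho(\gamma)\ge1\}.$$
The moment Lyapunov exponent is $\log\rho(\gamma)$. The *stability region* is $\{\gamma>0:\rho(\gamma)<1\}$.

**Assumption 2.1** (Quadratic losses). The loss $g(\cdot,\xi)$ is quadratic on $\mathbb R^d$. Its Hessian $H$ satisfies $0\preceq H\preceq I$ almost surely and $\bar H:=\mathbb EH\succeq\kappa^{-1}I$, where $\kappa>1$.

This covers least squares with bounded design after rescaling, and one observation may be a whole mini-batch. The Jacobian of the $i$-th step is the symmetric matrix $A_i=I-\gamma H_i$.

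**Definition 2.2** (Minimax error). $\mathcal R_p(n,d,\kappa)$ is the infimum of all $\varepsilon$ for which some estimator $\widehat\gamma$, based on $g(\cdot,\xi_1),\dots,g(\cdot,\xi_n)$, satisfies $\mathbb P(|\widehat\gamma-\gamma_\infty|\le\varepsilon)\ge3/4$ under every law obeying Assumption 2.1.

### 2.1 Cauchy–Schwarz defect: introduction

A *measure* will mean a finite positive Borel measure on the unit sphere of $\mathbb R^d$, with $x$ and $-x$ identified. Put
$$[m,m']:=\iint|\langle x,y\rangle|^p\,dm(x)\,dm'(y),\qquad \mathcal E(m):=[m,m]^{1/2}.$$
If $m$ is a probability measure with second moment matrix $\Sigma$, then
$$[m,m]^{1/p}\ge\iint\langle x,y\rangle^2\,dm\,dm=\operatorname{tr}\Sigma^2\ge1/d.$$
Hence every measure satisfies
$$d^{-p/2}|m|\le\mathcal E(m)\le|m|.\tag{1}$$

**Definition 2.3** (Defect and its exponent). Let
$$D_p(d):=\sup_{m,m'\ne0}\frac{[m,m']}{\mathcal E(m)\mathcal E(m')}\in[1,d^p],\qquad \alpha(p):=\sup_{d\ge2}\frac{\log D_p(d)}{\log d}.$$

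**Proposition 2.4.**

1. *$\log D_p(d)/\log d\to\alpha(p)$ as $d\to\infty$.*
2. *$\alpha(p)=0$ if and only if $p$ is an even integer.*
3. *$\alpha(p)=1-p/2$ for $1<p\le2$.*
4. *For $p\ge2$, $\alpha(p)\le\vartheta(1-\vartheta)$, where $\vartheta$ is the fractional part of $p/2$. Moreover, $\alpha(3)=1/4$.*

## 3 Theoretical results on expansion parameters of growing lag

For a matrix $M$, define the measure $M_\#m$ by
$$\int f\,d(M_\#m)=\int|Mx|^pf(Mx/|Mx|)\,dm(x),$$
where the integrand is zero if $Mx=0$. Then $(MM')_\#=M_\#M'_\#$ and $[M_\#m,m']=[m,M^\top_\#m']$. In particular, orthogonal matrices preserve $\mathcal E$.

Let $A,A_1,A_2,\dots$ be i.i.d. symmetric matrices with $|A|\le K$. Put $\mathcal T:=\mathbb EA_\#$. Symmetry and independence give
$$[\mathcal Tm,m']=[m,\mathcal Tm'],\qquad L_p^k:=\sup_{|u|=1}\mathbb E|A_k\cdots A_1u|^p=\sup_{|u|=1}|\mathcal T^k\delta_u|.\tag{2}$$
We call $\rho=\lim_k(L_p^k)^{1/k}$ the *growth rate* of $A$. The defect bounds all transient growth.

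**Lemma 3.1.** *For every $k\ge0$ and every measure $m$,*
$$\mathcal E(\mathcal T^km)\le D_p(d)\rho^k\mathcal E(m),\qquad \rho^k\le L_p^k\le\mathbb E|A_k\cdots A_1|^p\le d^{3p}\rho^k.$$
*If $\rho>0$, some probability measure $m$ satisfies $\mathcal Tm=\rho m$.*

### 3.1 Fluctuations at growing lag

For $k\le n$, let $U_k$ be the average of $|A_{i_k}\cdots A_{i_1}|^p$ over all ordered $k$-tuples of distinct indices in $\{1,\dots,n\}$, with $U_0=1$. A single product can have exponentially large relative variance. The next result shows that averaging over orderings controls the fluctuations up to lag of order $\sqrt{n/D_p(d)}$.

**Theorem 3.2.** *Suppose $\rho>0$. Then $\mathbb EU_k\le d^{3p}\rho^k$. Moreover, $U_k\ge d^{-p}\rho^kZ_k$ for a random variable $Z_k\ge0$ with*
$$\mathbb EZ_k=1,\qquad \operatorname{Var}Z_k\le\exp\Big(\frac{D_p(d)K^p}{\rho}\cdot\frac{k^2}{n}\Big)-1.$$

### 3.2 Behavior of the exponent at the edge

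To pass from $\rho$ to $\gamma_\infty$ without losing a power of $d$, we need a nearly dimension-free lower bound on the slope at the crossing.

**Proposition 3.3.** *Under Assumption 2.1, $\rho(\cdot)$ is continuous, $2\le\gamma_\infty\le2\kappa$ and $\rho(\gamma_\infty)=1$. There is $c=c(p,\kappa)>0$ such that, for $\gamma\ge\gamma_\infty$,*
$$1+\frac{c}{(\log2d)^q}\log\frac{\gamma}{\gamma_\infty}\ \le\ \rho(\gamma)\ \le\ \Big(\frac{2\gamma}{\gamma_\infty}-1\Big)^p.\tag{3}$$
*In particular, the stability region is $(0,\gamma_\infty)$.*

## 4 Edge of stability: estimation and lower bounds

Write $U_k(\gamma)$ for the statistic $U_k$ computed from $A_i=I-\gamma H_i$.

**Definition 4.1** (Estimator). Let $\Lambda:=(2\kappa)^pd^{\alpha(p)}$ and $\ell:=\lfloor\frac18\sqrt{n/\Lambda}\rfloor$. Define
$$W(\gamma):=\frac{\gamma}{\ell+1}\sum_{k=0}^{\ell}U_k(\gamma),\qquad \widehat\gamma_n:=\min\Big\{2\kappa,\ \inf\{\gamma>0:W(\gamma)\ge16\kappa d^{3p}\}\Big\}.$$

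**Theorem 4.2** (Upper bound). *There is $C=C(p,\kappa)$ such that, under Assumption 2.1, with probability at least $3/4$,*
$$0\le\widehat\gamma_n-\gamma_\infty\le\varepsilon_n:=C(\log2d)^{q+1}\sqrt{d^{\alpha(p)}/n}.$$

On this event, every learning rate below $\widehat\gamma_n-\varepsilon_n$ is stable and every rate above $\widehat\gamma_n$ is unstable. Taking a median over independent subsamples raises the confidence as usual. Any upper bound on $\alpha(p)$ may replace it in both the definition and the theorem.

**Theorem 4.3** (Even moments). *For all $p>1$ and $\kappa>1$,*
$$\mathcal R_p(n,d,\kappa)\gtrsim\min\big\{1,\sqrt{\log(2d)/n}\big\}.$$
*If $p$ is an even integer, the reverse inequality also holds.*

For all other $p$, the power of $d$ in Theorem 4.2 is unavoidable.

**Theorem 4.4** (Lower bound). *Let $0<\beta<\alpha(p)$.*

1. *For every $\kappa>1$ there is $c>0$ such that, for all $n$ and $d$,*
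$$\mathcal R_p(n,d,\kappa)\ge c\min\big\{1,\sqrt{d^\beta/n}\big\}.$$
2. *For every $M>1$ there are $\kappa$ and $c>0$ such that the following holds for large $d$. If an estimator satisfies $\mathbb P(M^{-1}\le\widehat\gamma/\gamma_\infty\le M)\ge3/4$ under every law obeying Assumption 2.1, then $n\ge cd^\beta$.*

*Remark 4.5.* This obstruction is invisible at lag one. For $p\ge2$, $|Au|^p$ is a Lipschitz function of $\langle A^2u,u\rangle$. Symmetrization, the contraction principle and matrix concentration then show that the empirical version of $L^1_p(\gamma)$ has error $O_{\mathbb P}(\sqrt{\log(2d)/n})$ for fixed $\gamma$, whether or not $p$ is even.

## 5 Non-quadratic losses

The fixed-lag theory of [7] is formulated for general smooth strongly convex losses. In that generality, no uniform guarantee is possible at infinite lag.

**Theorem 5.1.** *For every $p>1$ there are $c,C>0$ with the following properties. Let $\mathcal G$ be the class of laws of smooth losses on $\mathbb R^2$ with $I\preceq\nabla^2g\preceq CI$, $|\nabla g(0)|\le C$, and third derivatives bounded by $C$.*

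1. *For every $n$ and every estimator, some law in $\mathcal G$ has $\mathbb P(|\widehat\gamma-\gamma_\infty|\ge c/2)\ge1/3$.*
2. *Some law in $\mathcal G$ is stable for all small $\gamma>0$, unstable at $\gamma=1$, and stable at $\gamma=1+c$.*

## 6 Conclusions and Discussion

For well-conditioned quadratic losses, one geometric exponent determines the statistical cost of finding the stability region. Even moments, including the usual mean square criterion, are exactly the cases where this cost is logarithmic in the dimension.

Three questions remain open. First, our bounds match for every $p>1$, but we evaluate $\alpha(p)$ in closed form only for $p\le2$, $p=3$ and even $p$. Second, we hold $\kappa$ fixed. The constant in Theorem 4.2 is polynomial in $\kappa$, but we do not know the optimal dependence. This matters for rank-one Hessians, where $\kappa\ge d$. Third, the estimator of Definition 4.1 averages over many orderings, and we make no claim that it can be computed efficiently.

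---

The appendix reviews earlier work in §A and gives all proofs in §B–§E.

## A Related Literature

The closest work is [7], from which we take the estimation problem and the definitions of $L_p^\ell$ and $\gamma_\infty$. Its guarantees concern fixed lag and dimension, and it contains no lower bounds. For a known law, moment stability of linearized SGD is studied in [12], the exact mean square threshold in [15], and almost sure stability in [4]. Stability thresholds are measured in large models in [2]. Hardness of learning linear systems from trajectories, a different problem, is shown in [18]. We know of no earlier minimax rate for a moment Lyapunov exponent or its zero in growing dimension.

The number $\rho^{1/p}$ is also called the $p$-radius. Its Kronecker product formula for even $p$ is classical [16], and the upper bound in Theorem 4.3 simply combines that formula with [17]. Morris [14] proves continuity and finite-lag approximation bounds for arbitrary matrices, using products of length $d$ and constants of size $d^{O(d)}$. The operator $\mathcal T$, its eigenmeasures and their pairing through $|\langle x,y\rangle|^p$ come from [8], and were applied to SGD in [5]. Those papers assume irreducibility and proximality, and their constants depend on the law.

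The doubling argument in Lemma 3.1 adapts the iterated Schwarz inequality familiar from reflection positivity [6]. The quantity $[m,m]$ is the $p$-frame energy, whose special behavior at even $p$ is well known [1]. Our interpolation bound on $\alpha(p)$ parallels one for the Hardy–Littlewood majorant problem [13]. The vectors used for $p=3$ are of Kerdock type [3]. Even exponents are also exceptional in nonparametric norm estimation [10], where the mechanism is polynomial approximation. Our reductions from estimation to testing are standard [19].

## B Proofs of §2

### B.1 Proof of Proposition 2.4

*Part 1.* Let $m_1\otimes m_2$ be the image of the product measure under $(x,y)\mapsto x\otimes y$. Then $[m_1\otimes m_2,m_1'\otimes m_2']=[m_1,m_1'][m_2,m_2']$, so $D_p(d^k)\ge D_p(d)^k$. Since $D_p$ is nondecreasing, the claim follows.

*Part 2.* For even $p$, we have $[m,m']=\langle S_m,S_{m'}\rangle$ with $S_m:=\int x^{\otimes p}dm$. Hence $D_p\equiv1$.

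Otherwise, write $f(t)=|\cos t|^p=\sum_{j\in\mathbb Z}a_je^{2\mathrm ijt}$. The series converges absolutely because $f\in\mathcal C^1$, and $a_{-j}=a_j$, $a_0>0$. Comparing coefficients in $f'\cos t=-pf\sin t$ gives
$$(p/2+j+1)a_{j+1}=(p/2-j)a_j.$$
With $N=\lceil p/2\rceil+1$, it follows that $a_j<0$ for $j=N,N+2,\dots$, and so for every odd multiple of $N$. Let $m$ be uniform on $N$ equally spaced lines in $\mathbb R^2$, and let $m'$ be its rotation by $\pi/(2N)$. Then
$$[m,m']=\sum_k(-1)^ka_{kN}>\sum_ka_{kN}=[m,m]=[m',m'].$$
Thus $D_p(2)>1$.

*Part 3.* Take probability measures $m,m'$. Put $F_s=\iint|\langle x,y\rangle|^{2s}dm\,dm$, and define $F_s'$ likewise. For $p\le2$, Jensen's inequality and $D_2=1$ give $[m,m']\le(F_1F_1')^{p/4}$. Also $F_{p/2}\ge F_1\ge1/d$. Therefore $D_p(d)\le d^{1-p/2}$. The uniform measures on the two axes and on the two diagonals of $\mathbb R^2$ show that $D_p(2)\ge2^{1-p/2}$.

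*Part 4.* Write $p/2=j+\vartheta$ with an integer $j\ge1$. Jensen's inequality gives $F_{p/2}\ge F_j^{1+\vartheta/j}\ge d^{-\vartheta}F_j$, and clearly $F_{p/2}\ge F_{j+1}$. By Hölder's inequality and the even case,
$$[m,m']\le(F_jF_j')^{(1-\vartheta)/2}(F_{j+1}F_{j+1}')^{\vartheta/2}\le d^{\vartheta(1-\vartheta)}(F_{p/2}F'_{p/2})^{1/2}.$$

Now let $p=3$. Let $\mathbb F$ be a field of characteristic two with $Q$ elements, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. In dimension $d=Q^2$, with coordinates $(u,v)\in\mathbb F^2$, let $m$ and $m'$ be uniform on the two families of $Q^3$ unit vectors
$$x_{abc}(u,v)=Q^{-1}\chi(auv+bu+cv),\qquad y_{str}(u,v)=Q^{-1/2}\mathbf 1\{v=su+t\}\chi(ru).$$
Two distinct vectors of one family are orthogonal if their first indices agree. Otherwise their inner product is $\pm1/Q$. So $[m,m]$ and $[m',m']$ are at most $2Q^{-3}$. Across the families,
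$$|\langle x_{abc},y_{str}\rangle|=Q^{-3/2}\Big|\sum_u\chi\big(asu^2+(at+b+cs)u\big)\chi(ru)\Big|.$$
Squaring is additive in $\mathbb F$, so the first factor in the sum is an additive character of $u$. The sum is therefore $Q$ for exactly one $r$, and zero for all others. Hence $[m,m']=Q^{-5/2}$ and $D_3(Q^2)\ge Q^{1/2}/2$. Letting $Q\to\infty$ gives $\alpha(3)\ge1/4$. □

## C Proofs of §3

Throughout this section, $D=D_p(d)$.

### C.1 Proof of Lemma 3.1

Let $c_k=\sup_{m\ne0}\mathcal E(\mathcal T^km)/\mathcal E(m)$. By (1), $c_k\le d^{p/2}L_p^k$. By (2),
$$\mathcal E(\mathcal T^km)^2=[m,\mathcal T^{2k}m]\le Dc_{2k}\mathcal E(m)^2 .$$
So $(c_k/D)^2\le c_{2k}/D$, and iteration gives $c_k/D\le(c_{2^jk}/D)^{2^{-j}}$. Letting $j\to\infty$ yields $c_k\le D\rho^k$.

Submultiplicativity gives $\rho^k\le L_p^k$. Using $|M|\le\sum_i|Me_i|$ and (1), we obtain
$$\mathbb E|A_k\cdots A_1|^p\le d^pL_p^k\le d^{3p/2}D\rho^k\le d^{3p}\rho^k.$$

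Finally, let $\sigma=\sum_i\delta_{e_i}$, so that $|\mathcal T^k\sigma|\ge d^{1-p}\rho^k$. For $z>\rho$, the measure $m_z=\sum_{k\ge0}z^{-k}\mathcal T^k\sigma$ satisfies $\mathcal Tm_z=z(m_z-\sigma)$, and $|m_z|\to\infty$ as $z\downarrow\rho$. The operator $\mathcal T$ is weakly continuous. Hence any weak limit point $m$ of $m_z/|m_z|$ satisfies $\mathcal Tm=\rho m$. □

### C.2 Proof of Theorem 3.2

The idea is to normalize the product by an eigenmeasure. Conditioning on any one factor then costs at most a fixed multiple of $D$.

The bound on $\mathbb EU_k$ follows from Lemma 3.1. Let $m$ be the eigenmeasure from that lemma, and put
$$f(A_1,\dots,A_k):=\frac{[(A_k\cdots A_1)_\#m,m]}{\rho^k[m,m]}.$$
Then $\mathbb Ef=1$, and $0\le f\le d^p\rho^{-k}|A_k\cdots A_1|^p$ by (1). Let $Z_k$ be the average of $f$ over ordered tuples of distinct indices. Only its variance remains to be bounded.

Set $\Lambda_0=DK^p/\rho\ge1$. We claim that
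$$\mathbb E[f\mid A_i,\ i\in S]\le\Lambda_0^{s}\qquad\text{for every set }S\text{ of }s\text{ positions}.\tag{4}$$
Assume $s\ge1$. The left side is a convex function of each conditioned matrix separately. The unit ball of the operator norm is the convex hull of the orthogonal group. So it suffices to bound this function at $KO_1,\dots,KO_s$ with orthogonal $O_j$.

Let $k_0,\dots,k_s$ be the lengths of the unconditioned stretches, whose sum is $k-s$. By (2) and $\mathcal Tm=\rho m$, the conditional expectation of the numerator is
$$K^{ps}\rho^{k_0+k_s}\big[(O_s)_\#\mathcal T^{k_{s-1}}\cdots\mathcal T^{k_1}(O_1)_\#m,\ m\big].$$
Apply the definition of $D$ once, and Lemma 3.1 to each of the $s-1$ inner stretches. Orthogonal matrices preserve $\mathcal E$, so the expression is at most $K^{ps}D^s\rho^{k-s}[m,m]$. This proves (4).

Now let $\mathcal I,\mathcal I'$ be independent uniform tuples. Given the tuples and their $s$ common matrices, the two values of $f$ are independent. By (4), their product has expectation at most $\Lambda_0^s$. Therefore
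$$\mathbb EZ_k^2\le\mathbb E\Lambda_0^{\#(\mathcal I\cap\mathcal I')}=\mathbb E\sum_{S\subset\mathcal I}(\Lambda_0-1)^{\#S}\mathbf 1\{S\subset\mathcal I'\}\le\Big(1+\frac{\Lambda_0k}{n}\Big)^k\le e^{\Lambda_0k^2/n},$$
where we used $\mathbb P(S\subset\mathcal I')\le(k/n)^{\#S}$. □

### C.3 Proof of Proposition 3.3

By Lemma 3.1, the continuous functions $(L_p^k)^{1/k}$ converge to $\rho$ locally uniformly in $\gamma$. So $\rho$ is continuous. For $0<\gamma<2$ and $|u|=1$, we have $|Au|\le1$ and $\mathbb E|Au|^2\le1-\gamma(2-\gamma)/\kappa$. Hence $\rho(\gamma)\le L_p^1(\gamma)<1$. Jensen's inequality gives $\rho(2\kappa)\ge|I-2\kappa\bar H|^p\ge1$. Thus $2\le\gamma_\infty\le2\kappa$ and $\rho(\gamma_\infty)=1$.

For $t=\gamma/\gamma_\infty\ge1$, write $I-\gamma H=t(I-\gamma_\infty H)-(t-1)I$. Expanding the product and using Minkowski's inequality with Lemma 3.1 gives $L_p^k(\gamma)^{1/p}\le d^3(2t-1)^k$. This proves the upper bound in (3).

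For the lower bound, put $J=\lceil\kappa\log2d\rceil$ and fix $\gamma\ge2$ with $\rho:=\rho(\gamma)\ge1$. We show that the lower right Dini derivative of $\rho(\cdot)$ at $\gamma$ is at least $c_pJ^{-q}/\gamma$.

*Step 1: a formula for the derivative.* Choose $h_j\downarrow0$ attaining this derivative, and probability eigenmeasures $m_j$ at $\gamma+h_j$. Along a subsequence, $m_j\to m$ weakly, and $\mathcal T_\gamma m=\rho m$. By (2),
$$(\rho(\gamma+h_j)-\rho)[m_j,m]=[\mathcal T_{\gamma+h_j}m_j,m]-[\mathcal T_\gamma m_j,m].$$
Let $X,Y\sim m$ and $H$ be independent. Put
$$a=\|\langle X,Y\rangle\|_p\ge1/d,\qquad w=\langle X,Y\rangle/a,\qquad v=\langle HX,Y\rangle/a.$$
Since $|\cdot|^p\in\mathcal C^1$, dividing by $h_j$ shows that the Dini derivative equals $\phi'(\gamma)$, where $\phi(s)=\|w-sv\|_p^p$. This function is convex, with $\phi(0)=1$ and $\phi(\gamma)=\rho$. If $\rho>1+1/J$, then $\gamma\phi'(\gamma)\ge1/J$ and we are done. So assume $\rho\le1+1/J$.

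*Step 2: $v$ is not small.* The seminorm $N(x)=\|\langle x,Y\rangle\|_p\le|x|$ satisfies $\mathbb EN(Ax)^p=\rho N(x)^p$ by (2). Jensen's inequality gives $N((I-\gamma\bar H)x)\le\rho N(x)$. The matrix $T=I-\bar H$ is a convex combination of $I$ and $I-\gamma\bar H$. Hence $N(T^ix)\le eN(x)$ for $i\le J$. Also $|T^J|\le1/(2d)$. The identity $x=T^Jx+\sum_{i<J}T^i\bar Hx$ now gives
$$N(x)\le\frac{|x|}{2d}+eJN(\bar Hx).$$
Take $L^p$ norms at $x=X$ and use Jensen's inequality again. We get $a\le a/2+eJa\|v\|_p$, so $\|v\|_p\ge1/(2eJ)$.

*Step 3: uniform convexity.* For $\|f\|_p,\|g\|_p\le2$,
$$\|f\|_p^p+\|g\|_p^p-2\|(f+g)/2\|_p^p\ge c_p\|f-g\|_p^q.$$
This follows by integrating the corresponding scalar inequality, whose right side is $c_p(f-g)^2(|f|+|g|)^{p-2}$, and using Hölder's inequality when $p<2$. Taking $f=w$ and $g=w-\gamma v$ gives
$$\gamma\phi'(\gamma)\ge2\phi(\gamma)-2\phi(\gamma/2)\ge\phi(0)+\phi(\gamma)-2\phi(\gamma/2)\ge c_p'J^{-q}.$$

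The derivative is thus positive wherever $\rho\ge1$, so the continuous function $\rho$ stays at least $1$ beyond $\gamma_\infty$. Integrating the derivative bound proves (3). □

## D Proofs of §4

### D.1 Proof of Theorem 4.2

We first show that $W$ is monotone, so that it needs to be controlled at only two points. For $0<t\le1$, expand products of $I-t\gamma H_i=(1-t)I+t(I-\gamma H_i)$. Convexity gives
$$U_k(t\gamma)\le\sum_{j\le k}\binom kjt^j(1-t)^{k-j}U_j(\gamma).$$
Since $\sum_{k\ge j}\binom kjt^j(1-t)^{k-j}=1/t$, we obtain $W(t\gamma)\le W(\gamma)$.

By Theorem 3.2, $\mathbb EW(\gamma_\infty)\le2\kappa d^{3p}$. Markov's inequality and monotonicity give $\widehat\gamma_n\ge\gamma_\infty$ with probability at least $7/8$.

Next take $\gamma=\gamma_\infty+h$ with $0<h\le1$. Then $|A|\le2\kappa$, and (3) gives $\log\rho(\gamma)\ge ch(\log2d)^{-q}$. For $k\le\ell$, Theorem 3.2 gives $\operatorname{Var}Z_k\le e^{1/64}-1\le1/32$. The convex combination of $Z_0,\dots,Z_\ell$ with weights proportional to $\rho(\gamma)^k$ therefore has mean $1$ and variance at most $1/32$. By Chebyshev's inequality, it is at least $1/2$ with probability at least $7/8$. On that event, since $\gamma\ge2$,
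$$W(\gamma)\ge\frac{d^{-p}}{\ell+1}\sum_{k=0}^\ell\rho(\gamma)^k\ge d^{-p}\rho(\gamma)^{\ell/2}.$$
This is at least $16\kappa d^{3p}$ when $h=C'(\log2d)^{q+1}/\ell$ with $C'$ large, and then $\widehat\gamma_n\le\gamma_\infty+h$. If $\ell=0$ or this $h$ exceeds $1$, the claimed bound follows from $\widehat\gamma_n\le2\kappa$ after enlarging $C$. □

### D.2 Proof of Theorem 4.3

All lower bounds in §D use losses $\theta^\top H\theta/2$ and Le Cam's principle. If two sample laws have total variation distance below $1/2$ and their edges differ by $\Delta$, then $\mathcal R_p\ge\Delta/2$. Either law may be a mixture of sample laws with a common edge.

*Lower bound.* Let $H$ be diagonal, with independent entries $h_j$ uniform on $\{\kappa^{-1},1\}$. In the $j$-th alternative, raise $\mathbb P(h_j=1)$ to $1/2+t$, where $t=\frac14\min\{1,\sqrt{\log(2d)/n}\}$. In every case $\rho(\gamma)=\max_j\mathbb E|1-\gamma h_j|^p$.

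The null edge $\gamma_0$ lies in $(2,2\kappa)$ and does not depend on $d$. So $(\gamma_0-1)^p>1>|1-\gamma_0/\kappa|^p$, and each alternative has $\rho(\gamma_0)\ge1+ct$. By (3), the common edge of the alternatives is at most $\gamma_0-c't$. The chi-square divergence of their uniform mixture from the null is
$$\frac{(1+4t^2)^n-1}{d}\le\frac{(2d)^{1/4}-1}{d}<1.$$
Hence the total variation distance is below $1/2$.

*Upper bound for even $p$.* Let $M(\gamma)=\mathbb E(I-\gamma H)^{\otimes p}$. By symmetry, $|M|^k=|M^k|\le\mathbb E|A_k\cdots A_1|^p$. Thus, for every $m\neq0$, with $S_m$ as in §B.1,
$$\frac{[\mathcal Tm,m]}{[m,m]}=\frac{\langle MS_m,S_m\rangle}{|S_m|^2}\le|M|\le\rho.$$
Equality holds at an eigenmeasure, and trivially if $\rho=0$. So $\rho(\gamma)=|M(\gamma)|$, and $\rho$ is convex, being a supremum of convex functions of $\gamma$. Since $\rho(1)\le1-1/\kappa$, convexity gives
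$$|\rho(\gamma)-1|\ge\frac{|\gamma-\gamma_\infty|}{2\kappa^2}\qquad(\gamma\ge1).$$

The matrix Hoeffding inequality [17, Theorem 1.3] states that $n$ independent centered symmetric $N\times N$ matrices $X_i$ of norm at most $R$ satisfy $\mathbb P(|\sum_iX_i|\ge t)\le2Ne^{-t^2/(8nR^2)}$. Apply it with $N=d^p$ to each coefficient of the polynomial $\widehat M(\gamma)=n^{-1}\sum_i(I-\gamma H_i)^{\otimes p}$. With probability at least $3/4$,
$$\sup_{0\le\gamma\le2\kappa}|\widehat M(\gamma)-M(\gamma)|\le C\sqrt{\log(2d)/n}.$$
The first $\gamma\in[2,2\kappa]$ with $|\widehat M(\gamma)|\ge1$, or $2\kappa$ if there is none, therefore has the required accuracy. □

### D.3 Proof of Theorem 4.4

We turn a violation of the Cauchy–Schwarz inequality into a one-time gain in a fixed dimension. A tensor product of $k$ copies collects $k$ such gains in $O(k)$ steps, and then stops growing. A rare orthogonal matrix makes all the gains available again.

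*Step 1: one factor.* By Proposition 2.4, choose $b_0$ and measures $m_1,m_2$ in dimension $b_0$ with $\mathcal E(m_i)=1$ and $[m_1,m_2]>b^\beta$, where $b=2b_0$. Place them on the two summands of $\mathbb R^b=\mathbb R^{b_0}\oplus\mathbb R^{b_0}$, and let $m$ be their sum. Let $O$ be the symmetric orthogonal matrix exchanging the summands. Then $[O_\#m,m]/[m,m]=[m_1,m_2]>b^\beta$.

This strict inequality survives normalization and weak approximation. So we may assume that $m=\sum_iw_i\delta_{x_i}$ is a finitely supported probability measure, with $w_i>0$ and no two $x_i$ orthogonal. Fix
$$b^\beta<G_1<G<[O_\#m,m]/[m,m].$$

Put $v_i=[\delta_{x_i},m]$ and $v=\min_iv_i\in(0,1]$. Let $\Pi$ equal $(v/v_i)^{1/p}x_ix_i^\top$ with probability $w_i$. Then $0\preceq\Pi\preceq I$ and $\mathbb E\Pi_\#=v\mathcal S$, where
$$\mathcal S\nu=\sum_i\frac{w_i}{v_i}[\nu,\delta_{x_i}]\,\delta_{x_i}.$$
On measures supported by $\{x_i\}$, the operator $\mathcal S$ is a strictly positive matrix, and $\mathcal Sm=m$. By the Perron–Frobenius theorem, $\mathcal S^j\nu$ converges to a multiple of $m$ for every $\nu$. Since $[\mathcal S^j\nu,m]=[\nu,m]$, that multiple is $[\nu,m]/[m,m]$. Consequently there are $j_0,C_0$ such that, for independent copies of $\Pi$,
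$$\mathcal S^jO_\#m\ge Gm\quad(j\ge j_0),\qquad \mathbb E|\Pi_j\cdots\Pi_1|^p\le C_0v^j\quad(j\ge0).\tag{5}$$

*Step 2: $k$ factors.* Fix $r\in(0,1)$, and define $a\ge1$ by $(1-r)a^p=1-rv$. On $(\mathbb R^b)^{\otimes k}$, let $B=aI$ with probability $1-r$. With probability $r$, let $B$ apply a copy of $\Pi$ to a uniformly chosen tensor factor. Conditioning on these choices and using (5), we get for all $t$
$$\mathbb E|B_t\cdots B_1|^p\le C_0^k\big((1-r)a^p+rv\big)^t=C_0^k.\tag{6}$$

On tensor products of measures, $\mathcal T=\mathbb EB_\#$ acts as $(1-rv)\mathrm{Id}+\frac{rv}{k}\sum_i\mathcal S_i$, where $\mathcal S_i$ applies $\mathcal S$ to factor $i$. Put $R=O^{\otimes k}$ and $\nu=m^{\otimes k}$. By (5),
$$\mathcal T^tR_\#\nu\ge\mathbb P\big(\min_iN_i\ge j_0\big)\,G^k\nu .$$
Here $N_i$ counts the selections of $i$ in $t$ independent trials. Each trial selects a given $i$ with probability $rv/k$, and selects nothing with probability $1-rv$.

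Take $t=C_1k$ for an integer $C_1$. With a $\mathrm{Poisson}(t/2)$ number of trials the counts are independent, and this number exceeds $t$ with probability at most $e^{-t/6}$. Hence
$$\mathbb P\big(\min_iN_i\ge j_0\big)\ge x^k-y^k,\qquad x=\mathbb P\big(\mathrm{Poisson}(C_1rv/2)\ge j_0\big),\quad y=e^{-C_1/6}.$$
Choose $C_1$, independently of $k$, so that $x-y\ge G_1/G$. Since $x^k-y^k\ge(x-y)^k$,
$$\mathcal T^{C_1k}R_\#\nu\ge G_1^k\nu.\tag{7}$$

*Step 3: the rare observation.* For an integer $s\ge1$, let $B^{(s)}$ be the tensor product of $s$ independent copies of $B$. It acts in dimension $d_k=b^{ks}$, and its growth rate is at most $1$ by (6).

Let $\delta=d_k^{-\beta}$. Let $B'$ equal $R^{\otimes s}$ with probability $\delta$, and $B^{(s)}$ otherwise. Denote its operator by $\mathcal T'$ and its growth rate by $\rho'$. Keep only the sequences consisting of one rare step followed by $C_1k$ ordinary steps. Then (7) gives
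$$(\mathcal T')^{C_1k+1}\nu^{\otimes s}\ge\delta(1-\delta)^{C_1k}G_1^{ks}\,\nu^{\otimes s}.$$
Iterating and comparing total masses, we find for large $k$
$$\rho'\ge(1-\delta)(G_1/b^\beta)^{s/(C_1+1)}\ge e^{c_1s},$$
where $c_1>0$ does not depend on $k$ or $s$.

Set $\gamma_0=1+a^s$. Let $P_0$ be the law of $H=(I+B^{(s)})/\gamma_0$. For $0\le u\le\delta$, let $P_u$ draw $(I+R^{\otimes s})/\gamma_0$ with probability $u$, and draw from $P_0$ otherwise. Under each $P_u$,
$$0\preceq H\preceq I,\qquad \mathbb EH\succeq(1-\delta)(1-r)^sI.\tag{8}$$
The matrix $I-\gamma_0H$ is distributed as $-B^{(s)}$ under $P_0$ and as $-B'$ under $P_\delta$. Proposition 3.3 therefore gives
$$\gamma_\infty(P_0)\ge\gamma_0,\qquad \gamma_\infty(P_\delta)\le\frac{2\gamma_0}{1+e^{c_1s/p}}.\tag{9}$$

For a general large $d$, take the largest $d_k\le d$ and append the deterministic block $\kappa^{-1}I$ to $H$. That block has edge $2\kappa$, so no edge changes. We then have $\delta\asymp d^{-\beta}$.

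*Step 4: Part 1.* Take $s=1$ and $1-r>1/\kappa$. By (8), Assumption 2.1 holds for large $d$. Write $u=\sin^2\varphi$ with $0\le\varphi\le\arcsin\sqrt\delta\le2\sqrt\delta$. Divide this range into $N=\lceil8\sqrt{n\delta}\rceil$ equal steps, each of length $\Delta\le1/(4\sqrt n)$. By (9), the edges at some two adjacent grid points differ by at least $c/N$.

A sample from $P_u$ is a fixed randomization of $n$ Bernoulli($u$) variables. At adjacent grid points, the two Bernoulli laws have Hellinger affinity $\cos\Delta$. So the sample laws have total variation distance at most
$$(1-\cos^{2n}\Delta)^{1/2}\le\sqrt n\,\Delta\le1/4.$$
Thus $\mathcal R_p\ge c/(2N)\gtrsim\min\{1,\sqrt{d^\beta/n}\}$. Theorem 4.3 covers the finitely many remaining values of $d$.

*Step 5: Part 2.* Take $r=1/2$. Choose $s$ with $(1+e^{c_1s/p})/2>M^2$, and let $\kappa=2^{s+1}$. Assumption 2.1 again holds for large $d$. By (9), the ranges allowed for $\widehat\gamma$ under $P_0$ and $P_\delta$ are disjoint. The sample laws have total variation distance at most $n\delta$, so $n\delta\ge1/2$. □

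## E Proofs of §5

### E.1 Proof of Theorem 5.1

We build a region of strong expansion from which a tiny noise eventually expels the iterate. A rare observation sends the iterate back.

Write $\theta=(s,z)$. Let $\chi$ be a smooth function equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $\psi(\theta)=\epsilon z^2\chi(|\theta|)/2$, with $\epsilon>0$ so small that $|\nabla^2\psi|\le1/2$. Since $\psi$ is even in $s$, we have $|\partial_s\psi|\le|s|/2$.

Fix $w\in((1+\epsilon)^{-p},1)$. For a large constant $K$, let $r=wK^{-p}\le1/2$. For $\eta\in(0,1]$ and $\zeta$ uniform on $[-1,1]$, define
$$g_0=\tfrac12|\theta|^2+K\zeta s,\qquad g_1=K\big(\tfrac12|\theta|^2+\psi(\theta)+\eta\zeta s\big),\qquad g_2=\tfrac12s^2+z^2.$$
The law $P_{\eta,\delta}$ draws $g_2$ with probability $\delta$. Otherwise it draws $g_1$ with probability $r$ and $g_0$ with probability $1-r$. All these laws lie in $\mathcal G$, with $C$ independent of $\eta$ and $\delta$. Below, $J$ denotes the one-step Jacobian, which does not depend on $\zeta$, and $s'$ denotes the next value of $s$.

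*Step 1: small rates.* Choose $\gamma_1\in(0,1/2)$ so that $(3\gamma/2)^p\le\gamma/4$ for $\gamma\le\gamma_1$. Under $g_1$ we have $|J|\le\max\{1,3\gamma K/2\}$. Hence, for $\delta=0$ and $0<\gamma\le\gamma_1$,
$$\mathbb E|J|^p\le(1-r)(1-\gamma)+r+(3\gamma/2)^p\le1-\gamma/4.$$
Under $g_2$ we have $|J|\le1-\gamma$. So every $P_{\eta,\delta}$ is stable on $(0,\gamma_1]$.

*Step 2: stability without $g_2$.* Since $w<1$, there is $c\in(0,1)$ such that
$$\sigma:=\max_{\gamma_1\le\gamma\le1+c}\big(|1-\gamma|^p+w\gamma^p\big)<1.$$
Take $\gamma$ in this range, $\delta=0$ and $K\ge4/\gamma_1$. Put $v(s)=(|s|+\eta)^{-1/2}$ and $V=1+4\cdot3^pv$. We use the bound
$$\mathbb E|x+y\zeta|^{-1/2}\le4(|x|+|y|)^{-1/2}.$$
It is immediate if $|x|\ge2|y|$. Otherwise it follows from $\mathbb E|x+y\zeta|^{-1/2}\le2|y|^{-1/2}$.

Under $g_0$, we have $|J|=|1-\gamma|$ and $\mathbb Ev(s')\le4(\gamma K)^{-1/2}$.

Under $g_1$, we have $s'=x-\gamma K\eta\zeta$ with $|x|\ge\gamma K|s|/4$. Hence $\mathbb Ev(s')\le8(\gamma K)^{-1/2}v(s)$. Moreover, $r|J|^p\le3^p$ everywhere, and $r|J|^p\le w\gamma^p$ when $|s|>1$. Since $v(s)\ge1/2$ for $|s|\le1$, it follows that $r|J|^p\le w\gamma^p+2\cdot3^pv(s)$ everywhere.

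Combining these bounds and taking $K$ large gives
$$\mathbb E\big[|J|^pV(s')\big]\le\big(\max\{\sigma,\tfrac12\}+O(K^{-1/2})\big)V(s)\le\sigma_1V(s),\tag{10}$$
with $\sigma_1<1$ independent of $\theta$, $\gamma$ and $\eta$. Since $1\le V\le V(0)<\infty$, iteration gives $L_p^\ell(\gamma)\le V(0)\sigma_1^\ell$. Thus $\gamma_\infty(P_{\eta,0})\ge1+c$ for every $\eta$.

At $\gamma=1+c$, a $g_2$ step has $s'=-cs$ and $|J|^pV(s')\le3^pc^{-1/2}V(s)$. By (10), $P_{\eta,\delta}$ is therefore still stable at $1+c$ for all small $\delta$, uniformly in $\eta$.

*Step 3: instability with $g_2$.* Take $K$ large and $\delta>0$ small, so that
$$\omega:=(1-\delta)w(1+\epsilon-1/K)^p>1.$$
Choose an integer $T$ with $\delta\omega^T>1$, and set $\eta=K^{-T}/2$.

Start at $\theta=0$ with $\gamma=1$, and consider $T$ steps of $g_1$ followed by one step of $g_2$. During the first $T$ steps, $z=0$ and $|s_t|\le K^t\eta\le1/2$. Each of their Jacobians therefore multiplies $(0,1)^\top$ by $1-K(1+\epsilon)$. The last step returns the iterate to $0$ and multiplies that vector by $-1$. Repeating this block $j$ times gives
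$$L_p^{j(T+1)}(1)\ge(\delta\omega^T)^j.$$
So $\rho(1)>1$ under $P_{\eta,\delta}$. Together with Steps 1 and 2, this proves Part 2.

For Part 1, take in addition $\delta\le1/(3n)$. The edges of $P_{\eta,0}$ and $P_{\eta,\delta}$ differ by at least $c$, while their sample laws have total variation distance at most $1/3$. The probabilities of $\{|\widehat\gamma-\gamma_\infty|\ge c/2\}$ under the two laws therefore sum to at least $2/3$. □
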